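\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rk}{\operatorname{rank}}

\title{Joint Eigenvalues of Commuting Matrices After a Low-Rank Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$r$ update of one matrix changes each geometric multiplicity by at most $r$, but it does not restrict where the affected eigenvalues lie. We show that commuting tuples are much more rigid. If $d$ commuting complex matrices receive an update of joint rank $r$ and still commute, then the joint eigenvalues that are lost or gained lie on an algebraic curve of degree $O(r)$. Those whose geometric multiplicity changes by at least $m$ lie on a curve of degree $O(r/m)$. All constants depend only on $d$. For diagonalizable tuples we prove a converse, which determines up to a constant factor the least rank needed to lower prescribed multiplicities by $m$. We also determine, up to a factor $O(\log^2 2r)$, the least rank $r$ that separates two diagonalizable tuples with prescribed joint spectra. Finally, for arbitrary commuting matrices, the whole local Jordan structure is preserved outside a curve of degree $O(r\log 2r)$.
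\end{abstract}

\section{Introduction}
\setcounter{equation}{0}

Low-rank updates occur throughout matrix computations, and their effect on the spectrum of a single matrix is well understood. Thompson \cite{Thompson} and Silva \cite{Silva} determined the similarity classes that an update of given rank can reach. Farrell \cite{Farrell} bounded the number of distinct eigenvalues after the update. His bound was improved by Xu \cite{Xu}, and then by Wang and Wu \cite{WW}, who singled out the set of eigenvalues that the update removes. In multiparameter eigenvalue problems and in polynomial system solving, the basic object is a tuple of commuting matrices, whose eigenvalues are points of $\CC^d$. We ask which of these points a low-rank update can remove, and where it can send them.

We first fix the notation. All vector spaces are complex. Let $A=(A_1,\dots,A_d)$ be a tuple of commuting matrices or linear operators. For $\lambda\in\CC^d$ put
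\[
m_g(A,\lambda)=\dim\bigcap_{i=1}^d\ker(A_i-\lambda_iI),\qquad
\Lambda(A)=\{\lambda:m_g(A,\lambda)>0\}.
\]
These are the geometric multiplicity and the set of distinct joint eigenvalues. A tuple of $n\times n$ matrices is \emph{diagonalizable} if it has a basis of joint eigenvectors. Its \emph{joint spectrum} is then a multiset of $n$ points. A \emph{curve} is a finite, possibly empty, union of irreducible algebraic curves in $\CC^d$, and its degree is the sum of their degrees. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on $d$.

\begin{definition}
The joint rank $r(B)$ of a tuple $B=(B_1,\dots,B_d)$ is the dimension of the sum of the ranges of the $B_i$.
\end{definition}

Thus $\max_i\rk B_i\le r(B)\le d\max_i\rk B_i$. The $B_i$ need not commute. For $d=1$ the following is known, where ${\rm def}(A)=n-\sum_\lambda m_g(A,\lambda)$.

\begin{theorem}{\rm\cite[(1.7c)]{Farrell}, \cite[Theorem 2.4]{WW}}
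Let $A,B\in\CC^{n\times n}$ and $C=A+B$. Then
\begin{equation}\label{far}
|m_g(A,\lambda)-m_g(C,\lambda)|\le r(B)\quad\mbox{for all }\lambda,
\end{equation}
\begin{equation}\label{ww}
|\Lambda(C)|\le(r(B)+1)|\Lambda(A)|+{\rm def}(A)-{\rm def}(C)-|\Lambda(A)\setminus\Lambda(C)|.
\end{equation}
\end{theorem}

For diagonalizable matrices, \eqref{far} is the only obstruction.

\begin{theorem}\label{silva}{\rm\cite{Silva,Thompson}}
Two multisets of $n$ complex numbers are the spectra of diagonalizable matrices that differ by rank at most $r$ if and only if the two multiplicities of every number differ by at most $r$.
\end{theorem}

However, these results miss the main phenomenon for $d\ge2$, where the position of the eigenvalues matters. In this paper we prove three theorems on commuting tuples $A$ and $C=A+B$ with $r=r(B)\ge1$.
\begin{enumerate}
\item The points at which the geometric multiplicity drops by at least $m$ lie on a curve of degree $\lesssim r/m$. Conversely, if $A$ is diagonalizable, then multiplicities at points of a curve of degree $D$ can be lowered by $m$ with joint rank at most $mD$ (Theorem \ref{main1}).
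\item The least joint rank $r$ between diagonalizable tuples with prescribed joint spectra equals, up to a factor $O(\log^22r)$, the least total degree of irreducible curves along which one spectrum can be carried to the other (Theorem \ref{main2}). This is a version of Theorem \ref{silva} in several variables.
\item For matrices, the local Jordan structures of $A$ and $C$ agree outside a curve of degree $\lesssim r\log2r$ (Theorem \ref{main3}).
\end{enumerate}
None of these bounds depends on the order of the matrices. We do not know whether the logarithms in the last two are necessary. Bounds on the number of distinct joint eigenvalues follow in Corollary \ref{count}.

Curves have long been attached to special commuting families. They appear for differential and difference operators \cite{BC,Mumford}, and for operators with imaginary parts of finite rank in the theory of Liv\v{s}ic \cite{LKMV}. Our converse uses line bundles as in those works. For normal matrices, that is, commuting Hermitian pairs, Glebsky and Rivera \cite{GR} bounded the change of the eigenvalue count in a disc by the rank of the update. We are not aware of earlier results of the above kind for general commuting tuples.

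Our curve is built by polynomial interpolation, one dimension at a time, in the spirit of \cite{Philippon,Walsh}. The key is that an update can be split along any hypersurface into two parts whose ranks add up to at most $r$. This keeps the degree linear in $r$.

\section{The main results}
\setcounter{equation}{0}

We begin with the geometry. Let $R=\CC[x_1,\dots,x_d]$, and let $R_t$ be the space of polynomials of degree at most $t$. The degrees $s,t,\delta$ below are positive integers.

\begin{definition}
For $Z\subseteq\CC^d$, let $H_Z(t)$ be the dimension of the space of restrictions of $R_t$ to $Z$. The set $Z$ is $t$-independent if $H_Z(t)=|Z|$. It is $t$-closed if it is the common zero set of a subset of $R_t$. We denote by $Z^{(t)}$ the smallest $t$-closed set containing $Z$. For an algebraic set $X$ we put
\[
\omega_t(X)=\sum_Y t^{\dim Y}\deg Y,
\]
where $Y$ runs over the irreducible components of $X$.
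\end{definition}

The set $Z^{(t)}$ increases with $Z$ and decreases with $t$, and $H_{Z^{(t)}}(t)=H_Z(t)$. Both $H$ and $\omega_t$ are subadditive under unions. If a finite set is disjoint from a $t$-closed set $X$, then a general element of $R_t$ vanishing on $X$ has no zero on that finite set. B\'ezout's inequality gives
\begin{equation}\label{bez}
\omega_t(X\cap X')\le\omega_t(X)\quad\mbox{if $X'$ is $t$-closed}.
\end{equation}
We also recall that an irreducible curve of degree $D$ is $D$-closed, and that curves of degrees $D,D'$ without a common component meet in at most $DD'$ points.

We use two known estimates. If $Y$ is an algebraic set of pure dimension $e$, then \cite{Chardin}
\begin{equation}\label{up}
H_Y(t)\le\binom{t+e}{e}\deg Y.
\end{equation}
If, in addition, $Y$ is a union of components of an $s$-closed set, then \cite{CP}
\begin{equation}\label{low}
H_Y(t)\ge\binom{t-ds+e}{e}\deg Y\qquad(t\ge ds).
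\end{equation}
Since we need \eqref{low} for reducible $Y$, we recall a proof. Assume $e<d$, and take general linear coordinates $(u,y)\in\CC^e\times\CC^{d-e}$. Near a general $u_0$, the set $Y$ consists of $\deg Y$ disjoint graphs $y=\xi_j(u)$. The points $\xi_j(u_0)$ are isolated zeros of a system $f=(f_1,\dots,f_{d-e})$ of polynomials in $y$ of degree at most $s$. Write $f(y')-f(y)=a(y,y')(y'-y)$ with a polynomial matrix $a$ of degree less than $s$. Let $g_j(y)$ be the Grothendieck residue of $\det a(y,y')\,dy'/\prod_i f_i(y')$ at $y'=\xi_j(u_0)$. Then $\deg g_j\le ds$. The transformation law \cite[Chapter 5]{GH} gives $g_j(\xi_j(u_0))=1$, and Cramer's rule gives $g_j(\xi_l(u_0))=0$ for $l\ne j$. So the $g_j$ are linearly independent over $\CC[u]$ on $Y$, and \eqref{low} follows.

\begin{lemma}\label{hull}
For every $Z\subseteq\CC^d$ we have $\omega_t(Z^{(t)})\lesssim H_Z(t)$.
\end{lemma}
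\begin{proof}
Assume $Z\ne\emptyset$. If $t<(2d)^{d+1}$, then \eqref{bez} gives $\omega_t(Z^{(t)})\le t^d\lesssim1$. Otherwise put $s_i=(2d)^i\lfloor t/(2d)^{d+1}\rfloor$ for $0\le i\le d+1$, so that $s_i\le t\lesssim s_i$. For $i\le d$, let $Y_i$ be the union of the common components of $Z^{(s_i)}$ and $Z^{(s_{i+1})}$. Applying \eqref{low} in each dimension, we obtain
\[
\omega_t(Y_i)\lesssim H_{Y_i}(s_{i+1})\le H_Z(s_{i+1})\le H_Z(t).
\]
Every point of $Z^{(t)}$ lies in a chain $K_{d+1}\subseteq\dots\subseteq K_0$, where $K_i$ is a component of $Z^{(s_i)}$. At most $d$ of these inclusions are strict, so the point lies in some $Y_i$. By \eqref{bez}, $\omega_t(Z^{(t)})\le\sum_i\omega_t(Y_i)$.
\end{proof}

\begin{lemma}\label{iso}
Let $X$ be an algebraic set and let $X'$ be $t$-closed. The isolated points of $X'$ that are nonisolated points of $X$ lie on a curve of degree at most $\omega_t(X)/t$.
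\end{lemma}
\begin{proof}
We may assume that $X$ is irreducible of dimension $e\ge1$. The case $e=1$ is clear. If $e\ge2$ and $X$ contains an isolated point of $X'$, then $X\not\subseteq X'$. Choose $f\in R_t$ that vanishes on $X'$ but not on $X$. The set $X\cap\{f=0\}$ has pure dimension $e-1$, and we conclude by induction and \eqref{bez}.
\end{proof}

\begin{lemma}\label{ind}
The ideal of a $t$-independent set $Z$ is generated by $d+1$ elements of $R_{t+1}$. In particular, $Z$ is $(t+1)$-closed.
\end{lemma}
\begin{proof}
Let $e_\lambda\in R_t$, $\lambda\in Z$, be Lagrange polynomials for $Z$. The polynomials $(x_i-\lambda_i)e_\lambda$ and $1-\sum_\lambda e_\lambda$ have common zero set $Z$, and their gradients span $\CC^d$ at each point of $Z$. Hence $d$ general linear combinations of them have finitely many common zeros and have independent gradients on $Z$. One more general combination removes the zeros outside $Z$.
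\end{proof}

We now turn to the matrices. A commuting tuple makes the underlying space an $R$-module $M$, and we write $m_g(M,\lambda)$ for its geometric multiplicities. The next definition allows us to compare tuples that act on slightly different spaces.

\begin{definition}
A relation between $R$-modules $M$ and $M'$ is a linear subspace $V\subseteq M\oplus M'$ for which two numbers are finite. The first is $\partial V=\dim(R_1V/V)$. The second is $\eta(V)$, the sum of the dimensions of the kernels and cokernels of the projections $V\to M$ and $V\to M'$. We put
\[
\sigma_t(V)=\eta(V)+t\,\partial V.
\]
We say that $V$ loses $m$ at $\lambda$ if $m_g(M',\lambda)<\infty$ and $m_g(M,\lambda)\ge m_g(M',\lambda)+m$.
\end{definition}

Here a product of two subspaces means the span of the products. If $M$ and $M'$ are given by $A$ and $C=A+B$, then the diagonal $V=\{(v,v)\}$ has $\partial V=r(B)$ and $\eta(V)=0$.

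\begin{lemma}\label{deg}
If $V$ is a relation and $p\in R_t$, then $\dim((V+pV)/V)\le t\,\partial V$. In particular, for commuting tuples $A$ and $C=A+B$,
\begin{equation}\label{rankp}
\rk(p(C)-p(A))\le t\,r(B).
\end{equation}
\end{lemma}
\begin{proof}
We use the linearization of forms by generalized Clifford algebras \cite{Childs}. The $t$th powers of elements of $R_1$ span $R_t$, so $p=\sum_{j=1}^q\ell_j^t$ with $\ell_j\in R_1$. Let $\zeta$ be a primitive $t$th root of unity, let $D={\rm diag}(1,\zeta,\dots,\zeta^{t-1})$, and let $S$ be the cyclic shift with $DS=\zeta SD$. The matrices
\[
G_j=D^{\otimes(j-1)}\otimes S\otimes I^{\otimes(q-j)}
\]
have order $s=t^q$ and satisfy $G_j^t=I$ and $G_jG_i=\zeta G_iG_j$ for $i<j$. If $vu=\zeta uv$, then $(u+v)^t=u^t+v^t$ by the Gaussian binomial theorem. So the operator $F=\sum_j\ell_j\otimes G_j$ on $(M\oplus M')\otimes\CC^s$ satisfies $F^t=p\otimes I$.

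Put $W_0=V\otimes\CC^s$ and $W_{j+1}=W_j+FW_j$. Then $\dim(W_1/W_0)\le s\,\partial V$, and $F$ maps $W_j/W_{j-1}$ onto $W_{j+1}/W_j$. Hence
\[
s\dim((V+pV)/V)\le\dim(W_t/W_0)\le ts\,\partial V.
\]
For the diagonal relation this is \eqref{rankp}.
\end{proof}

\begin{lemma}\label{split}
Let $V$ be a relation between $M$ and $M'$, and let $g\in R_t$. Then $V^0=V\cap\ker g$ is a relation between the kernels of $g$ on $M$ and $M'$, and $V^1=gV$ is a relation between $gM$ and $gM'$. They satisfy
\[
\partial V^0+\partial V^1\le\partial V,\qquad\sigma_t(V^0),\ \sigma_t(V^1)\le3\sigma_t(V).
\]
If $V$ loses $m$ at $\lambda$, then so does $V^0$ when $g(\lambda)=0$, and so does $V^1$ when $g(\lambda)\ne0$.
\end{lemma}
\begin{proof}
Multiplication by $g$ maps $R_1V/V$ onto $R_1V^1/V^1$. Its kernel contains $(R_1V^0+V)/V$, which has dimension $\partial V^0$ because $R_1V^0\cap V=V^0$. This proves the first inequality.

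Let $\pi$ be the projection onto $M$. Let $a$ and $b$ be the dimensions of the kernel and cokernel of $\pi|_V$, and put $k=\partial V$. By Lemma \ref{deg}, the space $U=\{v\in V:gv\in V\}$ has codimension at most $tk$ in $V$. Put $U'=\{v\in U:g\pi v=0\}$. Then $\pi U'$ has codimension at most $b+tk$ in $\ker g|_M$. Since $gU'\subseteq V\cap\ker\pi$, the space $V^0$ has codimension at most $a$ in $U'$. So the kernel and cokernel for $V^0$ have dimensions at most $a$ and $a+b+tk$.

For $V^1$, the kernel lies in $(V+gV)\cap\ker\pi$ and has dimension at most $a+tk$. The cokernel is a quotient of $M/\pi V$. The same estimates hold for $M'$, so $\eta(V^0)$ and $\eta(V^1)$ are at most $2\sigma_t(V)$.

Finally, a joint eigenvector at $\lambda$ lies in the kernel of $g$ if $g(\lambda)=0$, and in its range otherwise.
\end{proof}

\begin{lemma}\label{hilb}
If $V$ loses $m\ge1$ at every point of $Z$, then $H_Z(t)\lesssim\sigma_t(V)/m$.
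\end{lemma}
\begin{proof}
Choose a $t$-independent set $Z'\subseteq Z$ with $|Z'|=H_Z(t)$. Pass to the kernels of the $d+1$ generators from Lemma \ref{ind}, one after another. By the Chinese remainder theorem, the resulting modules are the direct sums of the joint eigenspaces of $M$ and of $M'$ at the points of $Z'$. Their dimensions differ by at least $m|Z'|$. By Lemma \ref{split}, they are joined by a relation with $\eta\le3^{d+1}\sigma_{t+1}(V)$, and this number bounds the difference.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{key}
Suppose that $V$ loses $m\ge1$ at every point of a finite set $Z$. Then the points of $Z$ that are not isolated in $Z^{(\delta)}$ lie on a curve of degree $\lesssim\sigma_\delta(V)/(m\delta)$.
\end{lemma}
\begin{proof}
Suppose that every component of $Z^{(\delta)}$ that meets $Z$ has dimension at most $e$. We use induction on $e\le d$. For $e=1$, Lemmas \ref{hull} and \ref{hilb} show that the one-dimensional components of $Z^{(\delta)}$ form a suitable curve.

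Let $e\ge2$. Put $t_j=L^j\delta$, where the integer $L\ge6$ will depend only on $d$. Starting with $Z_0=Z$, let $W_j$ be the union of the $e$-dimensional components of $Z_j^{(t_j)}$, and put
\[
Z_{j+1}=Z_j\cap W_j^{(\delta)},\qquad Q_j=Z_j\setminus Z_{j+1}.
\]
Since $Z$ is finite, $W_j$ and $Z_{j+1}$ are empty for large $j$. So the $Q_j$ partition $Z$.

We first divide the rank among the $Q_j$. Choose $g_j\in R_\delta$ that vanishes on $W_j^{(\delta)}$ and has no zero on $Q_j$. Put $V_0=V$, $V_{j+1}=V_j\cap\ker g_j$ and $U_j=g_jV_j$. By Lemma \ref{split}, $U_j$ loses $m$ on $Q_j$, and
\[
\sum_j\partial U_j\le\partial V,\qquad\eta(U_j)\le3^{j+1}\sigma_\delta(V).
\]
As $L\ge6$, the numbers $\kappa_j=\sigma_{t_j}(U_j)/(mt_j)$ therefore satisfy
\begin{equation}\label{kap}
\sum_j\kappa_j\le7\sigma_\delta(V)/(m\delta).
\end{equation}

Next we estimate $h_j=H_{Z_j}(t_j)/t_j$, with constants that do not depend on $L$. We have $Z_j=Q_j\cup Q_{j+1}\cup Z_{j+2}$. Lemma \ref{hilb} gives $H_{Q_j}(t_j)\lesssim t_j\kappa_j$ and $H_{Q_{j+1}}(t_j)\lesssim Lt_j\kappa_{j+1}$. Since $W_{j+1}^{(\delta)}\subseteq Z^{(\delta)}$, the set $Z_{j+2}$ is covered by components of $W_{j+1}^{(\delta)}$ of dimension at most $e$. Using \eqref{up} and Lemma \ref{hull} twice each, we obtain
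\begin{align*}
H_{Z_{j+2}}(t_j)&\lesssim(t_j/\delta)^e\,\omega_\delta\big(W_{j+1}^{(\delta)}\big)
\lesssim(t_j/\delta)^eH_{W_{j+1}}(\delta)\\
&\lesssim t_j^e\deg W_{j+1}\lesssim L^{-e}H_{Z_{j+1}}(t_{j+1})=L^{1-e}t_jh_{j+1}.
\end{align*}
Thus $h_j\le c(\kappa_j+L\kappa_{j+1}+h_{j+1}/L)$, where $c$ depends only on $d$. Fix $L\ge2c$ and sum over $j$. All the sums are finite, so
\begin{equation}\label{hsum}
\sum_jh_j\lesssim\sum_j\kappa_j.
\end{equation}

Now let $\lambda\in Q_j$ be nonisolated in $Z^{(\delta)}$. It belongs to every set in the chain
\[
Z_0^{(t_0)}\supseteq Z_1^{(t_1)}\supseteq\dots\supseteq Z_j^{(t_j)}\supseteq Q_j^{(t_j)}.
\]
Either it becomes isolated at some step, or it is nonisolated in the last set. For each $i$, the points that become isolated on passing from $Z_i^{(t_i)}$ to $Z_{i+1}^{(t_{i+1})}$ or to $Q_i^{(t_i)}$ lie on a curve of degree $\lesssim h_i$, by Lemmas \ref{iso} and \ref{hull}. For the other points, note that $Q_j\cap W_j=\emptyset$. So the components of $Q_j^{(t_j)}$ that meet $Q_j$ have dimension at most $e-1$. The induction hypothesis, applied to $U_j$, $Q_j$ and $t_j$, gives a curve of degree $\lesssim\kappa_j$. Adding the degrees and using \eqref{kap} and \eqref{hsum} completes the proof.
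\end{proof}

For the converse we construct an update from a curve.

\begin{lemma}\label{cons}
Let $\alpha$ and $\gamma$ be two sets of $N$ points on an irreducible curve $\Gamma$. Then there are diagonalizable tuples $A$ and $C$ with joint spectra $\alpha$ and $\gamma$ and with $r(C-A)\le\deg\Gamma$.
\end{lemma}
\begin{proof}
Let $X$ be the normalization of the projective closure of $\Gamma$, and let $g$ be its genus. Lift $\alpha$ and $\gamma$ to divisors $P$ and $Q$ of degree $N$. Let $D$ be the divisor cut by the hyperplane at infinity, so that $\deg D=\deg\Gamma$. The effective classes form a proper closed subset of ${\rm Pic}^{g-1}(X)$. Hence some line bundle $\mathcal L$ of degree $N+g-1$ satisfies $H^0(\mathcal L(-P))=H^0(\mathcal L(-Q))=0$.

By the Riemann--Roch theorem, the evaluations of $H^0(\mathcal L)$ at $P$ and at $Q$ are both bijections onto $\CC^N$. So the image $V$ of $H^0(\mathcal L)$ in $\CC^\alpha\oplus\CC^\gamma$ is the graph of an invertible matrix $T$. The space $R_1V$ lies in the image of $H^0(\mathcal L(D))$, whence $\partial V\le\deg\Gamma$. Let $A_i$ and $C_i'$ be multiplication by $x_i$ on $\CC^\alpha$ and $\CC^\gamma$, and put $C_i=T^{-1}C_i'T$. Then $r(C-A)=\partial V$.
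\end{proof}

We can now state the first main theorem.

\begin{theorem}\label{main1}
For each $d$ there is a constant $c_d$ such that the following holds for every integer $m\ge1$.

{\rm(i)} Let $A$ and $C=A+B$ be commuting $d$-tuples of linear operators on a vector space of any dimension, with $r(B)<\infty$. Then the points $\lambda$ with
\[
m_g(C,\lambda)<\infty\quad\mbox{and}\quad m_g(A,\lambda)\ge m_g(C,\lambda)+m
\]
lie on a curve of degree at most $c_d\,r(B)/m$. In particular, $\Lambda(A)$ and $\Lambda(C)$ coincide outside a curve of degree at most $2c_d\,r(B)$.

{\rm(ii)} Let $A$ be a diagonalizable tuple of matrices. Let $Z$ be a set of joint eigenvalues of multiplicity at least $m$ that lies on a curve of degree $D$. Then there is a diagonalizable tuple $C=A+B$ with $r(B)\le mD$ and $m_g(C,\lambda)=m_g(A,\lambda)-m$ for all $\lambda\in Z$.
\end{theorem}
\begin{proof}
(i) Let $Z$ be the set in question, and use the diagonal relation. If $|Z|=1$, then $m\lesssim r(B)$ by Lemma \ref{hilb}, and a line suffices. If $1<|Z|<\infty$, then the affine span $Z^{(1)}$ has no isolated points, and we apply Lemma \ref{key} with $\delta=1$.

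If $Z$ is infinite, then its Zariski closure has dimension one by Lemma \ref{hilb}. Choose a finite subset of $Z$ that contains the isolated points of the closure and more than $c_dr(B)\deg K/m$ points of each one-dimensional component $K$. By B\'ezout's inequality, the curve obtained for this subset contains $Z$. For the last assertion, take $m=1$ and also exchange $A$ and $C$.

(ii) Assign each point of $Z$ to one component of the curve that contains it. For each component, split off $m$ direct summands of $A$ whose joint spectrum is the assigned set. By Lemma \ref{cons}, each of these spectra can be replaced by points of the same component outside $\Lambda(A)$. Joint ranks add under direct sums.
\end{proof}

\begin{remark}
For $d=1$ the only nonempty curve is $\CC$, and part {\rm(i)} is \eqref{far} up to a constant. For any $d$, the theorem describes the possible sets $\Lambda(A)\setminus\Lambda(C)$ when $A$ has $n$ distinct joint eigenvalues. If $D(Z)$ is the least degree of a curve through $Z\subseteq\Lambda(A)$, then the least joint rank of an update that preserves commutativity and removes $Z$ lies between $D(Z)/c_d$ and $D(Z)$.
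\end{remark}

\begin{example}
The constant $c_d$ must grow with $d$, even for Hermitian tuples. Let $d$ be odd. Divide $\{\pm1\}^d$ into two sets $\alpha$ and $\gamma$ according to the sign of $x_1\cdots x_d$. Let $V\subseteq\CC^\alpha\oplus\CC^\gamma$ consist of the restrictions of $R_{(d-1)/2}$, so that $\dim V=2^{d-1}$. For $f\in V$, the function $|f|^2$ has degree less than $d$, so its sums over $\alpha$ and $\gamma$ agree. Hence $V$ is the graph of a unitary matrix. We obtain commuting Hermitian tuples with joint spectra $\alpha$ and $\gamma$ and with
\[
r(B)=\partial V=\binom{d}{(d+1)/2}.
\]
Intersecting with a general quadric $\sum_ia_i(x_i^2-1)=0$ shows that a curve through $\alpha\cup\gamma$ has degree at least $2^{d-1}$. Therefore $c_d\ge c\sqrt d$ for odd $d$, with an absolute constant $c>0$.
\end{example}

Theorem \ref{main1} says which eigenvalues can be removed. We next prescribe the new eigenvalues as well.

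\begin{definition}
Let $\alpha$ and $\gamma$ be multisets of $n$ points of $\CC^d$. Let $\rho(\alpha,\gamma)$ be the least value of $r(C-A)$ over diagonalizable tuples with these joint spectra. Cancel the common points of $\alpha$ and $\gamma$, with multiplicity, and divide what remains into pairs $(\alpha_j,\gamma_j)$. We require that $|\alpha_j|=|\gamma_j|$, that neither set has a repeated point, and that both lie on one irreducible curve $\Gamma_j$. Let $\Delta(\alpha,\gamma)$ be the least possible value of $\sum_j\deg\Gamma_j$. The same curve may be used several times.
\end{definition}

To compare $\rho$ with $\Delta$, we use \emph{labelled matrices}. These are rectangular matrices $T$ whose columns carry labels $a_v\in\CC^d$ and whose rows carry labels $c_u\in\CC^d$. Let $D_i$ and $D_i'$ be the diagonal matrices of the $i$th coordinates of the column and row labels, and let $k(T)$ be the joint rank of $(D_i'T-TD_i)_{i\le d}$. Thus $k(T)$ is the value of $\partial$ on the graph of $T$. Passing to eigenbases shows that $\rho(\alpha,\gamma)$ is the least $k(T)$ over nonsingular $T$ with column labels $\alpha$ and row labels $\gamma$.

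As is familiar for displacement ranks \cite{KS}, a Schur complement $S$ of $T$ satisfies
\begin{equation}\label{schur}
k(S)\le k(T).
\end{equation}
Indeed, let $T=\left[\begin{smallmatrix}T_0&T_1\\T_2&T_3\end{smallmatrix}\right]$ and $S=T_3-T_2T_0^{-1}T_1$. Multiplying $D_i'T-TD_i$ by $[-T_2T_0^{-1},\,I]$ on the left and by $\left[\begin{smallmatrix}-T_0^{-1}T_1\\I\end{smallmatrix}\right]$ on the right gives the corresponding matrix for $S$.

The plan is to eliminate repeatedly a large nonsingular submatrix whose labels can be paired along curves of small degree. This needs two more lemmas.

\begin{lemma}\label{pivot}
Let $T$ be a nonsingular labelled matrix of order $N$ with $k(T)\le k$. Divide its $2N$ labels into cells in $J$ rounds. In each round, every current cell is either kept or cut into its parts inside and outside some $t$-closed set. Mark any $b$ labels. Then $T$ has a nonsingular, possibly empty, submatrix of order at least $N-b-4Jtk$ that has no marked label and has equally many rows and columns in each cell.
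\end{lemma}
\begin{proof}
Consider one cut of an arbitrary labelled matrix $F$ into blocks $F_{ij}$, where the index $1$ means inside. Choose $g\in R_t$ that vanishes at exactly the inside labels. By Lemma \ref{deg}, the matrix with entries $(g(c_u)-g(a_v))F_{uv}$ has rank at most $t\,k(F)$. Hence so do $F_{12}$ and $F_{21}$.

Take the Schur complement in $F$ of a nonsingular submatrix of $F_{21}$ of maximal order, and put back the eliminated rows and columns as zeros. The result $F'$ satisfies $F'_{21}=0$, $k(F')\le k(F)$ and $\rk(F-F')\le t\,k(F)$. The preceding paragraph also gives $\rk F'_{12}\le t\,k(F)$. Since $F'$ is block triangular,
\[
k(F'_{11})+k(F'_{22})\le k(F),\qquad\rk\big(F-(F'_{11}\oplus F'_{22})\big)\le2t\,k(F).
\]
Iterating, we find a matrix $G$ that is block diagonal with respect to the cells and has $\rk(T-G)\le2Jtk$.

Call a submatrix balanced if it has equally many rows and columns in each cell. Every nonsingular submatrix of $G$ is balanced. Choose one, $G_0$, with no marked label and of order $N_0\ge N-b-2Jtk$. Let $T_0$ be the corresponding submatrix of $T$. The polynomial $\det(T_0+zG_0)$ has degree $N_0$ and vanishes at $z=-1$ to order at least $N_0-2Jtk$. So its coefficient of $z^j$ is nonzero for some $j\le2Jtk$. This coefficient is a signed sum of products of a minor of $G_0$ of order $j$ and the complementary minor of $T_0$. In a nonzero product the first minor is balanced, and therefore so is the second.
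\end{proof}

Put $\varepsilon=1/(10(d+5))$. The next lemma shows that a cell with no reasonably even cut is spread over one irreducible variety.

\begin{lemma}\label{one}
There is a number $t_*$, depending only on $d$, with the following property. Let $t\ge t_*$. Consider $n\ge1$ labels, and let $w(X)$ be the fraction of them that lie in $X$. Suppose that every $t$-closed set has $w<\varepsilon$ or $w>1-\varepsilon$. Then there are an irreducible variety $Y$ and an integer $m$ with
\[
m\,t^{\dim Y}\deg Y\lesssim n
\]
such that all but at most $n/10$ labels can be divided into $m$ $t$-independent subsets of $Y$, each without repeated points.
\end{lemma}
\begin{proof}
The $t$-closed sets with $w>1-\varepsilon$ are closed under intersection. So for each $s\le t$ there is a smallest $s$-closed set $X_s$ with $w(X_s)>1-\varepsilon$. If $S\subseteq X_s$ and $w(S)\ge\varepsilon$, then $S^{(s)}=X_s$, and hence
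\begin{equation}\label{full}
H_S(s)=H_{X_s}(s).
\end{equation}

Let $q=d/\varepsilon$, let $L$ be a large integer depending only on $d$, and put $t_*=L^q$ and $s_i=L^i\lfloor t/t_*\rfloor$. Each label in $X_t$ lies in a chain of components of $X_{s_q}\subseteq\dots\subseteq X_{s_0}$, and at most $d$ inclusions in that chain are strict. By averaging, there is $s=s_i$ with $i<q$ such that the union of the common components of $X_s$ and $X_{Ls}$ has $w>1-2\varepsilon$.

Call $W$ \emph{large} if it is a union of such common components, all of one dimension $e$, and $w(W)\ge\varepsilon$. By \eqref{full}, the numbers $H_W(2ds)$ and $H_W(Ls)$ are the same for all large $W$. By \eqref{up} and \eqref{low},
\[
L^e\lesssim\frac{H_W(Ls)}{H_W(2ds)}\lesssim L^e,\qquad
\Big(1-\frac dL\Big)^e\deg W\le\frac{H_W(Ls)}{\binom{Ls+e}{e}}\le\deg W,
\]
with constants independent of $L$. For large $L$, all large sets therefore have the same dimension $e$, and the ratio of the degrees of any two is less than $2$. In particular, any two large sets share a component, as we see by comparing them with their union.

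It follows that the common components of dimension $e$ together have $w>1-(d+2)\varepsilon\ge3\varepsilon$. If each of them had $w<\varepsilon$, we could divide them into two large sets without a shared component. So one of them, $Y$, is large, and the others together have $w<\varepsilon$. Thus $w(Y)>1-(d+3)\varepsilon$. Put $h=H_{X_t}(t)$. Since $t\lesssim s$, Lemma \ref{hull} and \eqref{full} give
\[
t^e\deg Y\lesssim H_{X_s}(s)=H_{X_t}(s)\le h.
\]

As long as at least $\varepsilon n$ labels in $X_t$ remain, \eqref{full} lets us remove $h$ of them that form a $t$-independent set. This produces $m\le n/h$ sets and leaves fewer than $2\varepsilon n$ labels in all. Intersecting these sets with $Y$ leaves out at most $(d+5)\varepsilon n=n/10$ labels.
\end{proof}

We come to the second main theorem.

\begin{theorem}\label{main2}
Let $\alpha\ne\gamma$ be multisets of $n$ points of $\CC^d$, and put $\rho=\rho(\alpha,\gamma)$. Then
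\[
\rho\le\Delta(\alpha,\gamma)\lesssim\rho\log^2(2\rho).
\]
\end{theorem}
\begin{proof}
The first inequality follows from Lemma \ref{cons} by taking direct sums.

For the second, let $T$ be nonsingular with labels $\alpha,\gamma$ and $k(T)=\rho$. If a row and a column have the same label, then their common entry does not affect $k(T)$. We can make it nonzero while keeping $T$ nonsingular, and then eliminate it. By \eqref{schur}, we may therefore assume that $\alpha$ and $\gamma$ are disjoint and $k(T)\le\rho$.

We shall use the following observation twice. If two multisets of equal size are each divided into $m$ sets, then these divisions can be refined into at most $2m$ pairs of sets of equal size.

\emph{Step 1: reduction to order $N\lesssim\rho^3$.} For $m=1,2,4,\dots$, Theorem \ref{main1} puts the labels of multiplicity at least $m$ on a curve $\Gamma^m$ of degree at most $2c_d\rho/m$. These curves have total degree $\lesssim\rho$. For each irreducible component $K$ that occurs, let $m_K$ be the largest $m$ with $K\subseteq\Gamma^m$. Then
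\[
\sum_Km_K\deg K\le\sum_mm\deg\Gamma^m\lesssim\rho\log2\rho.
\]
Mark the labels that lie on two different components. There are $\lesssim\rho^2$ such points, each of multiplicity $\lesssim\rho$. An unmarked label on $K$ has multiplicity less than $2m_K$.

Cut by the components one after another, and apply Lemma \ref{pivot} with $J,t\lesssim\rho$. The labels of the resulting submatrix that lie on $K$ form at most $4m_K$ admissible pairs. So all its labels can be paired along curves of total degree $\lesssim\rho\log2\rho$. Its Schur complement is nonsingular, has $k\le\rho$, and has order $\lesssim\rho^3$.

\emph{Step 2: halving the order.} Let the current matrix have order $N\ge1$. Put $J=\lceil\varepsilon^{-1}\log2N\rceil$ and $t=\lfloor N/(40J\rho)\rfloor$. If $t<t_*$, then $N\lesssim\rho\log2N$, and we pair all remaining labels along $N$ lines.

Otherwise, keep cutting any cell for which some $t$-closed set contains a fraction in $[\varepsilon,1-\varepsilon]$ of its labels. This ends within $J$ rounds. Apply Lemma \ref{one} to every final cell and mark the exceptional labels. At most $N/5$ labels are marked, so Lemma \ref{pivot} gives a balanced nonsingular submatrix of order at least $N/2$.

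Consider a cell with $n'$ labels and with data $Y,m$. If $Y$ is a point, then the submatrix has no label in this cell, because $\alpha$ and $\gamma$ are disjoint. Otherwise its labels in the cell form at most $2m$ pairs of $t$-independent sets of equal size. By Lemma \ref{ind}, the union $S$ of such a pair is $(2t+2)$-closed. Hence the polynomials in $R_{2t+3}$ that vanish on $S$ define an injective morphism from $Y\setminus S$ to a projective space.

If $\dim Y\ge2$, then by Bertini's irreducibility theorem \cite[Th\'eor\`eme 6.3]{Jouanolou} a general such polynomial cuts an irreducible set from $Y\setminus S$. Its zero set in $Y$ has pure positive dimension, so it too is irreducible, and it contains $S$. Repeating this, we find an irreducible curve through $S$ of degree at most $(2t+3)^{\dim Y-1}\deg Y$. The total degree for the cell is therefore $\lesssim n'/t$. For all cells it is $\lesssim N/t\lesssim\rho\log2N$.

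We pass to the Schur complement and repeat Step 2. After Step 1 there are $\lesssim\log2\rho$ repetitions, and each uses curves of total degree $\lesssim\rho\log2\rho$.
\end{proof}

\begin{example}
The pairing within irreducible components is essential. Let $d=2$, $\alpha=\{(j,0):1\le j\le n\}$ and $\gamma=\{(j,1):1\le j\le n\}$. Both spectra lie on a reducible curve of degree $2$, and all multiplicities differ by at most one. But $A_2=0$ and $C_2=I$, so $\rho=n$. The $n$ vertical lines show that $\Delta=n$ as well.
\end{example}

Geometric multiplicities do not determine a tuple that is not diagonalizable. By the \emph{local Jordan structure} of $A$ at $\lambda$ we mean the simultaneous similarity class of its restriction to $\bigcap_i\ker(A_i-\lambda_iI)^n$. The third main theorem shows that this finer invariant is also preserved outside a curve.

\begin{theorem}\label{main3}
Let $A$ and $C=A+B$ be commuting $d$-tuples of $n\times n$ matrices, with $r=r(B)\ge1$. Then $A$ and $C$ have the same local Jordan structure at every point outside a curve of degree $\lesssim r\log2r$.
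\end{theorem}
\begin{proof}
Let $Z$ be the set where the structures differ. Let $E=M\oplus M'$ be the direct sum of the two modules, and let $V$ be the diagonal. We first show that $H_Z(t-1)\le(2d+6)rt$ for $t\ge2$.

By \eqref{rankp}, the matrices $p(C)-p(A)$, $p\in R_t$, form a linear space in which all ranks are at most $rt$. Let $K$ and $W$ be the kernel and range of an element of maximal rank. Every element of the space maps $K$ into $W$, since otherwise adding a small multiple of it would raise the rank \cite{Flanders}. So $U=\{(u,u):u\in K\}$ satisfies
\begin{equation}\label{sand}
R_tU\subseteq V+(0\oplus W),\qquad\dim(V/U)=\dim W\le rt.
\end{equation}

We next use the linear form of Dyson's transform \cite{HLX}. Consider pairs of subspaces $1\in S\subseteq R_t$ and $U\subseteq F\subseteq E$ with
\[
SF\subseteq R_tU,\qquad\dim S+\dim F=\dim R_t+\dim U.
\]
The pair $(R_t,U)$ is one of them. Choose one with $\dim S$ minimal. For $u\in F$, the spaces $S'=\{p\in S:pu\in F\}$ and $F'=F+Su$ form another such pair, because $S'F'\subseteq SF+S(S'u)\subseteq SF$. Hence $S'=S$, and so $SF\subseteq F$. Moreover $U\subseteq F\subseteq R_tU$. By \eqref{sand}, $S$ has codimension at most $2rt$ in $R_t$, and $\eta(F)\le4rt$.

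The space $G=\{g\in R_{t-1}:g,x_1g,\dots,x_dg\in S\}$ has codimension at most $2(d+1)rt$ in $R_{t-1}$. Suppose that $g(\lambda)\ne0$ for some $g\in G$. There is a polynomial $\varphi$ such that $P=\varphi(g)g$ is the spectral projection of $E$ onto the part where $g$ is invertible. The space $F$ is invariant under $P$ and $x_iP=\varphi(g)x_ig$, hence under $pP$ for all $p\in R$. The projection onto the generalized joint eigenspace $E_\lambda$ has this form. Thus $F\cap E_\lambda$ is a submodule, and it splits off from $F$.

If $\lambda\in Z$, then this submodule cannot be the graph of a bijection between the generalized eigenspaces of $A$ and $C$. So it contributes at least $1$ to $\eta(F)$. Therefore all but $4rt$ points of $Z$ are common zeros of $G$, and the estimate follows.

Now put $X_j=Z^{(2^j)}$. By Lemma \ref{hull}, $\omega_{2^j}(X_j)\lesssim2^jr$. So there is $J\lesssim\log2r$ such that $\dim X_J\le1$, and the one-dimensional part of $X_J$ has degree $\lesssim r$. We may assume that $|Z|\ge2$, so that $X_0$ has no isolated points. Every remaining point of $Z$ becomes isolated between $X_j$ and $X_{j+1}$ for some $j<J$. For each $j$, Lemma \ref{iso} puts these points on a curve of degree $\lesssim r$.
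\end{proof}

Finally, we count the distinct joint eigenvalues. A finite set is in \emph{general position} if each of its subsets $Z$ has $H_Z(t)=\min\{|Z|,\dim R_t\}$ for all $t$. Almost all sets of a given size have this property.

\begin{corollary}\label{count}
Let $A$ and $C=A+B$ be commuting $d$-tuples of matrices, and let $A$ be diagonalizable. If $\Lambda(A)$ is $\tau$-closed, then
\begin{equation}\label{c1}
|\Lambda(C)|\le|\Lambda(A)|+\tau\,r(B)-|\Lambda(A)\setminus\Lambda(C)|.
\end{equation}
If $d\ge2$ and $\Lambda(A)$ is in general position, then
\begin{equation}\label{c2}
|\Lambda(C)\setminus\Lambda(A)|\lesssim r(B)|\Lambda(A)|^{1/d},\qquad
|\Lambda(A)\setminus\Lambda(C)|\lesssim r(B)^{d/(d-1)}.
\end{equation}
\end{corollary}
\begin{proof}
We may assume that $r=r(B)\ge1$. Choose $p\in R_\tau$ that vanishes on $\Lambda(A)$ and has no zero on $\Lambda(C)\setminus\Lambda(A)$. Then $p(A)=0$, so \eqref{rankp} gives $|\Lambda(C)\setminus\Lambda(A)|\le\rk p(C)\le\tau r$. This is \eqref{c1}. In general position, Lemma \ref{ind} allows $\tau\lesssim|\Lambda(A)|^{1/d}$.

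For $Z=\Lambda(A)\setminus\Lambda(C)$, Lemma \ref{hilb} gives $\min\{|Z|,\dim R_t\}\le crt$ with $c$ depending only on $d$. Choose $t\lesssim r^{1/(d-1)}$ with $\dim R_t>crt$. Then $|Z|\le crt$.
\end{proof}

For $d=1$ we have $\tau=|\Lambda(A)|$, and \eqref{c1} agrees with \eqref{ww} when both matrices are diagonalizable.

\begin{example}
Both bounds in \eqref{c2} are attained up to constants. Let $A$ be diagonalizable with $N$ joint eigenvalues in general position, each of multiplicity $m$. By Lemma \ref{ind} and Lemma \ref{iso} with $X=\CC^d$, they lie on a curve of degree $\lesssim N^{1-1/d}$. The construction in Theorem \ref{main1}{\rm(ii)} replaces them by $mN$ distinct new points with $r(B)\lesssim mN^{1-1/d}$. This attains the first bound for every $m$, and the second for $m=1$.
\end{example}

\end{document}
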